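# The number of restarts needed for subsampled Bayesian model selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to Bayesian model selection for tall data fits every proposed model on a subsample, evaluates the full likelihood at the fitted point, and stores the best value found for each model. We determine how much a better optimiser can accelerate this approach. We consider linear (known variance), logistic and Poisson regression with $n$ rows, a fixed number $p$ of bounded and well-conditioned covariates, and the BIC approximation of the posterior. Each run of the optimiser sees $B$ fresh uniformly sampled rows, and the runs are independent given a shared subsample and a shared seed. Model proposal probabilities are bounded below. For $n^{\alpha}\le B\le\sqrt n$ with fixed $\alpha>0$, we show that, up to logarithmic factors and in the worst case over the data, $(n/B^2)^{p/2}$ iterations are necessary and sufficient to recover the posterior. With a smaller number $t$ of iterations, at least polylogarithmic in $n$, the smallest coefficient that can be detected without false discoveries is $t^{-1/p}/B$, again up to logarithmic factors. By contrast, every such optimiser needs about $(n/B)^{(p+1)/2}$ iterations or more to recover the marginal likelihood of the full model. The optimal procedure obtains the correct posterior from incorrect marginal likelihoods, by making the same error in all relevant models.

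**Keywords:** Bayesian model selection · Subsampling · MCMC · Tall data · Lower bounds

## 1 Introduction

Bayesian model selection depends on marginal likelihoods only through their ratios. If a model $\mathfrak m$ has prior probability $\pi_0(\mathfrak m)$, its posterior probability is

$$
p(\mathfrak m\mid\mathbf y)=\frac{p(\mathbf y\mid\mathfrak m)\,\pi_0(\mathfrak m)}{\sum_{\mathfrak m'}p(\mathbf y\mid\mathfrak m')\,\pi_0(\mathfrak m')}.
$$

For a generalised linear model (GLM), $p(\mathbf y\mid\mathfrak m)$ is often replaced by its BIC approximation (Schwarz, 1978). This leaves one likelihood maximisation per model, which is expensive when the number of rows $n$ is large.

Lachmann, Storvik, Frommlet and Hubin (2022) carry out these maximisations on subsamples, inside a Markov chain Monte Carlo (MCMC) search over models. Whenever a model is proposed, a stochastic optimiser is run, the full likelihood is evaluated at its output, and the best value so far is stored. They prove convergence of the renormalised estimates for a fixed data set. Their experiments, which restart the optimiser at each visit, show that convergence can become very slow. They suggest trying other optimisers, and they ask how the slow convergence affects power and false discoveries.

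The objective of this paper is to answer these questions for restarted optimisers. We fix the number $p$ of covariates and bound the proposal probabilities below. A run may do anything at all with $B$ fresh rows, $B$ shared rows and a shared seed, but it does not see the results of earlier runs. In the worst case over bounded, well-conditioned data, and ignoring powers of $\log n$, we prove the following.

- Every optimiser needs $(n/B)^{(p+1)/2}$ iterations to approximate the marginal likelihood of the full model (Theorem 1). If the optimisation errors are independent and normal, the renormalised posterior also fails at every smaller polynomial budget (Proposition 1).
- Every optimiser needs $(n/B^2)^{p/2}$ iterations to approximate the posterior. For smaller budgets $t\ge\log n$, an optimiser that avoids false discoveries has vanishing power against a coefficient of size $t^{-1/p}/B$ (Theorem 2).
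- An explicit optimiser attains both bounds of Theorem 2 when $B$ is at least a fixed power of $n$ and $t$ is at least polylogarithmic (Theorem 3).

Take for instance $p=15$, as in the main experiments of Lachmann et al. With $B=n^{1/3}$, independent normal errors require at least $n^{16/3}$ iterations, and the best optimiser requires $n^{5/2}$. With $B=\sqrt n$, the first figure is $n^4$ and the second is a power of $\log n$.

The rate $t^{-2/d}$ for the best of $t$ smoothly distributed points near a nondegenerate optimum in $d$ dimensions is classical in random search (Zhigljavsky and Žilinskas, 2008; see also Kontoyiannis and Meyn, 2026). Theorem 1 extends the underlying volume argument to arbitrary subsampling optimisers. That argument alone cannot give a lower bound for the posterior, because errors may cancel between models. Johndrow, Pillai and Smith (2020) prove cost lower bounds of nearly linear order in $n$ for subsampling MCMC. Here a single iteration already costs order $n$, and we bound the number of iterations.

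Several earlier ideas lie behind the construction. Deligiannidis, Doucet and Pitt (2018) correlate likelihood errors so that they cancel in a ratio. Rossell, Abril and Bhattacharya (2021) show that inconsistent estimates of marginal likelihoods can select a model consistently, although in general not the model selected by exact computation. Orthogonalisation against nuisance parameters goes back to Neyman (1959). The closest rate is that of Su and Wang (2024), who correct a subsample estimate with one full-data gradient and reach accuracy $\max(1/B,n^{-1/2})$. Our contributions are the lower bound over all restarted optimisers, the dependence on $t$, and a construction that recovers the whole model posterior from running maxima alone.

Section 2 defines the model and the class of algorithms. Section 3 proves the lower bounds, and Section 4 gives the matching construction. Section 5 concludes, and Appendix A lists limitations.

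## 2 Model selection with restarted optimisers

### 2.1 The model

The data are rows $(x_i,y_i)$, $i=1,\dots,n$, with $x_i=(1,x_{i1},\dots,x_{ip})$. Up to a constant, the negative log-likelihood per row is

$$
f(\theta)=\frac1n\sum_{i=1}^n\{b(x_i\cdot\theta)-y_i\,x_i\cdot\theta\},\qquad\theta=(\theta_0,\dots,\theta_p).
$$

Here $b(u)$ is $u^2/2$, $\log(1+e^u)$ or $e^u$, for linear, logistic or Poisson regression.

A model is a set $\mathfrak m\subseteq\{0,\dots,p\}$ containing $0$. Let $\mathbb R^{\mathfrak m}$ be the space of vectors supported on $\mathfrak m$, and let $f^*_{\mathfrak m}$ be the minimum of $f$ on it. The target is

$$
\pi(\mathfrak m)\propto\pi_0(\mathfrak m)\,n^{-|\mathfrak m|/2}\exp(-nf^*_{\mathfrak m}),
$$

where the prior $\pi_0$ is fixed and positive. We write $\mathfrak m_1=\{0,\dots,p\}$ for the full model and $\mathfrak m_0=\mathfrak m_1\setminus\{p\}$.

**Condition 1.** For a fixed $K\ge2$, we have $|x_{ij}|\le K$ and $n^{-1}\sum_i y_i^2\le K$. The eigenvalues of $n^{-1}\sum_i x_ix_i^{\mathsf T}$ are at least $1/K$, and $f$ has a minimiser $\hat\theta$ with $|\hat\theta|\le K$.

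Data satisfying Condition 1 are called *regular*. The data are not random, and all probabilities refer to the algorithm.

Throughout, $p\ge1$ is fixed, $L=\log n$, and $n$ is sufficiently large. Positive constants $c,C$ may change between lines. They depend only on fixed quantities, and never on $n$, $B$, $t$, the data or the optimiser. The symbol $\asymp$ denotes equality up to such constants.

For regular data, the Hessian of $f$ has eigenvalues in $[c,C]$, and the third derivatives are bounded, on the ball $|\theta-\hat\theta|\le K$. Hence

$$
c\min(1,|\theta-\hat\theta|^2)\le f(\theta)-f(\hat\theta)\le C|\theta-\hat\theta|^2 \tag{1}
$$

on this ball. By convexity the left inequality holds everywhere. It follows that

$$
f^*_{\mathfrak m}-f(\hat\theta)\asymp\sum_{j\notin\mathfrak m}\hat\theta_j^2. \tag{2}
$$

### 2.2 MCMC with restarts

A *subsample* consists of the values of $B$ rows, drawn uniformly without replacement and listed in the order drawn. Before the chain starts we draw $\omega$, which consists of one subsample and an independent random seed.

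A *restart scheme* assigns to each model $\mathfrak m$ a measurable map into $\mathbb R^{\mathfrak m}$. Its arguments are $\omega$, a fresh subsample and fresh random numbers. One application of the map is a *run*. The maps may depend on $n$, $B$ and $t$, and their computational cost is unrestricted.

This class contains every stochastic gradient or Newton method that is restarted and reads at most $B$ uniformly sampled rows. Rows already read can be reused with any probabilities. It therefore contains the restarted S-IRLS-SGD optimiser of Lachmann et al. with equal initial weights, including their final random perturbation.

> **Algorithm 1** (Lachmann et al., 2022). Start at any model, with all stored weights $w(\mathfrak m)=0$. Repeat the following $t$ times.
>
> 1. From the current model $\mathfrak m$, propose $\mathfrak m'\sim q(\cdot\mid\mathfrak m)$.
> 2. Make a run for $\mathfrak m'$, with output $\theta$, and evaluate $f(\theta)$ on the full data.
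> 3. Replace $w(\mathfrak m')$ by $\max\{w(\mathfrak m'),\ \pi_0(\mathfrak m')n^{-|\mathfrak m'|/2}e^{-nf(\theta)}\}$.
> 4. Move to $\mathfrak m'$ with probability $\min\{1,\ w(\mathfrak m')q(\mathfrak m\mid\mathfrak m')/[w(\mathfrak m)q(\mathfrak m'\mid\mathfrak m)]\}$, taken to be $1$ if $w(\mathfrak m)=0$.

Their convergence theory assumes that every model can be proposed from every other. We assume this throughout, uniformly in $n$.

**Condition 2.** For a fixed $q_0>0$, $q(\mathfrak m'\mid\mathfrak m)\ge q_0$ for all $\mathfrak m,\mathfrak m'$.

The *renormalised* (RM) estimate of $\pi$ is the final vector $w$, normalised to sum to one. The *Monte Carlo* (MC) estimate consists of the visit frequencies. A covariate is *selected* if it belongs to a most probable model, that is, a model of maximal final weight.

We may generate $t$ runs for every model in advance and use them in order. The $i$th *round* consists of the $i$th runs of all $2^p$ models. Given $\omega$, all runs are independent and the rounds are identically distributed.

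Put $k=\lceil q_0t/4\rceil$. Let $\Omega$ be the event that every model is proposed at least $k$ times in the first $\lfloor t/2\rfloor$ iterations. Each of these counts stochastically dominates a $\mathrm{Binomial}(\lfloor t/2\rfloor,q_0)$ variable, so $P(\Omega)\to1$ as $t\to\infty$.

## 3 Lower bounds for restart schemes

In this section we construct data sets that a subsample can hardly tell apart. We use them first for marginal likelihoods and then for model selection. Here $n$ is a multiple of $J=2^{p+1}$, and $B\le n/L^5$.

### 3.1 A family of data sets

A row is determined by its *type* $(z_1,\dots,z_p,s)\in\{\pm1\}^{p+1}$. Its covariates are $z_1,\dots,z_p$, and its response is $y=(1+s)/2$. Write $\bar x=(1,z_1,\dots,z_{p-1})$ and $z=z_p$. Split the parameter accordingly as $\theta=(\vartheta,h)\in\mathbb R^p\times\mathbb R$.

Let $\varepsilon_0$ be the largest multiple of $J/n$ not exceeding $1/(\sqrt BL^2)$. It is at least half of that number. Call $(a,g,r)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$ *admissible* if all its entries are multiples of $J/n$ of absolute value at most $2\varepsilon_0$. The data set $D(a,g,r)$ contains

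$$
\frac nJ\,(1+s\,a\cdot\bar x+z\,g\cdot\bar x+r\,sz)
$$

rows of each type. These counts are positive integers with sum $n$.

**Lemma 1.** *Admissible data sets are regular. There are smooth functions $\Psi$ and $\Phi$, not depending on $(a,g,r)$, such that*

$$
f(\vartheta,h)=\Psi(\vartheta,h)-\tfrac12a\cdot\vartheta+\tfrac h2\{g\cdot\Phi(\vartheta,h)-r\}. \tag{3}
$$

*Moreover $|\hat\theta_p|\asymp|r-g\cdot a|$. If $a\in[\varepsilon_0,2\varepsilon_0]^p$, then $\hat\theta_j\asymp\varepsilon_0$ for $1\le j<p$.*

*Proof.* Put $\tilde b(u)=b(u)-u/2$. Let $\mathbb E$ denote the average over uniform $z_1,\dots,z_{p-1}$, and define

$$
\Psi=\tfrac12\mathbb E\{\tilde b(\bar x\cdot\vartheta+h)+\tilde b(\bar x\cdot\vartheta-h)\},\qquad
\Phi=\mathbb E\Big[\bar x\,\frac{\tilde b(\bar x\cdot\vartheta+h)-\tilde b(\bar x\cdot\vartheta-h)}h\Big].
$$

At $h=0$, continuity gives $\Phi(\vartheta,0)=2\nabla_\vartheta\Psi(\vartheta,0)$. In the data set, $z_1,\dots,z_{p-1}$ are uniform and the mean of $z$ given $\bar x$ is $g\cdot\bar x$. The means of $s\bar x$ and $sz$ are $a$ and $r$. This gives (3).

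Choose $\bar u$ with $b'(\bar u)=1/2$, and put $\theta^\circ=(\bar u,0,\dots,0)$. Then $|\bar u|<1$, and at $\theta^\circ$ we have $\nabla\Psi=0$, $\Phi=0$ and $\nabla^2\Psi=b''(\bar u)I$. The implicit function theorem gives

$$
\hat\theta=\theta^\circ+\frac{(a,r)}{2b''(\bar u)}+O(\varepsilon_0^2).
$$

The normalised Gram matrix is $I+O(\varepsilon_0)$. Regularity and the last claim follow.

The minimiser $(\vartheta^a,0)$ in the model $\mathfrak m_0$ solves $\Phi(\vartheta^a,0)=a$ and also lies near $\theta^\circ$. By (3), the gradient of $f$ there is $(0,(g\cdot a-r)/2)$. Thus $\hat\theta_p=(H^{-1})_{pp}(r-g\cdot a)/2$, where $H$ is the average Hessian on the segment from that point to $\hat\theta$. The eigenvalues of $H$ lie in $[c,C]$. ∎

**Lemma 2.** *Let $\varphi\in[0,1]$ be a function of at most $2^p+1$ independent subsamples and of independent random numbers. Its expectations under any two admissible data sets satisfy*

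$$
E\varphi\le2E'\varphi+\zeta,\qquad\zeta=Ce^{-L^2/2}.
$$

*Proof.* Call a subsample typical if each of its type counts $N_\tau$ is within $L\sqrt B$ of $B/J$. The expected counts are $B/J+O(B\varepsilon_0)$. By the inequality of Hoeffding (1963), which also holds without replacement, a subsample is atypical with probability at most $2Je^{-L^2/2}$.

Write the counts in the data set as $n/J+d_\tau$, so that $\sum_\tau d_\tau=0$ and $|d_\tau|\le Cn\varepsilon_0$. Put $Q(N)=\sum_{0\le i<N}(n/J-i)^{-1}$. The log-likelihood ratio of a subsample relative to $D(0,0,0)$ is

$$
\sum_\tau\sum_{0\le i<N_\tau}\log\Big(1+\frac{d_\tau}{n/J-i}\Big)
=\sum_\tau d_\tau\{Q(N_\tau)-Q(\lfloor B/J\rfloor)\}+O(B\varepsilon_0^2).
$$

For a typical subsample each bracket is $O(L\sqrt B/n)$, so the whole expression is $O(1/L)$. When all the subsamples are typical, their joint likelihood ratio between two admissible data sets is therefore at most $2$. ∎

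**Lemma 3.** *Let $d\le p+1$, and let $A$ be the set of points of $[\varepsilon_0,2\varepsilon_0]^d$ whose entries are multiples of $J/n$. Attach an admissible data set to each $a\in A$. For any restart scheme, any measurable $\Gamma:\mathbb R^{p+1}\to\mathbb R^d$ and any $\xi\ge J/n$, there is an $a\in A$ such that, on its data set,*

$$
P\big(\text{a given round has an output }\theta\text{ with }|\Gamma(\theta)-a|_\infty\le\xi\big)\le C(\xi/\varepsilon_0)^d+\zeta.
$$

*Proof.* Any point of $\mathbb R^d$ is within $\xi$ of at most a fraction $(3\xi/\varepsilon_0)^d$ of $A$. Under $D(0,0,0)$, the probability of the event, averaged over $a$, is thus at most $2^p(3\xi/\varepsilon_0)^d$. Choose an $a$ whose probability is at most the average, and apply Lemma 2. ∎

### 3.2 Marginal likelihoods

**Theorem 1.** *Let $n$ be a multiple of $2^{p+1}$, and let $1\le t\le\{n/(BL^5)\}^{(p+1)/2}$. For every restart scheme there is a regular data set on which, with probability tending to one, the stored log marginal likelihood of the full model lies below its BIC value by at least*

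$$
R=\frac{n\,t^{-2/(p+1)}}{BL^5}.
$$

*Proof.* Use the data sets $D(a,0,r)$, indexed by $(a,r)\in[\varepsilon_0,2\varepsilon_0]^{p+1}$. By (3), $2\nabla\Psi(\hat\theta)=(a,r)$. If $n\{f(\theta)-f(\hat\theta)\}<R$, then (1) gives

$$
|2\nabla\Psi(\theta)-(a,r)|_\infty\le\xi:=C\sqrt{R/n}.
$$

Since $R\ge1$, we have $\xi\ge J/n$. Apply Lemma 3 with $\Gamma=2\nabla\Psi$, and take a union bound over $t$ rounds. The probability of any such output is at most $CL^{-(p+1)/2}+t\zeta$, which tends to zero. ∎

With independent normal errors, a common idealisation of stochastic optimisers, this cost is passed on to the posterior.

**Proposition 1.** *Suppose that a run for $\mathfrak m$ returns the minimiser of $f$ on $\mathbb R^{\mathfrak m}$ plus $B^{-1/2}Z$. Here the vectors $Z$ are independent, centred and normal on $\mathbb R^{\mathfrak m}$, with covariance eigenvalues in $[1/K,K]$. Let $n$ be a multiple of $2^{p+1}$, and let $n^\alpha\le t\le\{n/(BL^5)\}^{(p+1)/2}$ for a fixed $\alpha>0$. Then there is a regular data set on which $\pi(\mathfrak m_1)\to1$, while the RM estimate of $\pi(\mathfrak m_0)$ tends to one in probability.*

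*Proof.* Put $u=t^{-2/(p+1)}/(BL)$, so that $nu\ge L^4$ and $u=o(\varepsilon_0^2)$. Take $D(a,0,r)$ with $a=(\varepsilon_0,\dots,\varepsilon_0)$ and $r\asymp\sqrt u/L$. Since $nr^2\ge cL^2$, Lemma 1 and (2) give $\pi(\mathfrak m_1)\to1$.

A run for $\mathfrak m_1$ has $f(\theta)\le f(\hat\theta)+u$ with probability at most $C(Bu)^{(p+1)/2}=o(1/t)$. By (2), models other than $\mathfrak m_0$ and $\mathfrak m_1$ cannot reach this level at all.

A run for $\mathfrak m_0$ has $f(\theta)\le f^*_{\mathfrak m_0}+u/L$ with probability at least $c\,t^{-p/(p+1)}L^{-p}$. One of its first $k$ runs does so with probability tending to one. As $f^*_{\mathfrak m_0}-f(\hat\theta)=O(u/L^2)$, the stored value of $nf$ for $\mathfrak m_0$ is then smaller than all others by at least $L^4/2$, on the event $\Omega$. ∎

### 3.3 Power and false discoveries

An arbitrary scheme might compensate in one model for the errors it makes in another. The next theorem limits what this can achieve.

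The mechanism is visible in (3). After $t$ runs, the nuisance parameters are still wrong by about $t^{-1/p}/\sqrt B$. The correlation $g$ between the last covariate and the others can be changed by about $1/\sqrt B$ without the runs noticing. The product of these two quantities imitates a coefficient of size $t^{-1/p}/B$.

**Theorem 2.** *Assume Condition 2, let $n$ be a multiple of $2^{p+1}$, and let*

$$
L\le t\le\Big(\frac{\sqrt n}{BL^7}\Big)^p.
$$

*For every restart scheme there are regular data sets $D_0$ and $D_1$ with the following properties.*

*(a) On $D_0$, $\hat\theta_p=O(1/n)$ and $\pi(\mathfrak m_0)\to1$. On $D_1$, $|\hat\theta_p|\asymp t^{-1/p}/(BL^5)$ and $\pi(\mathfrak m_1)\to1$.*

*(b) The probability of a false discovery and the power satisfy*

$$
P_{D_0}(p\text{ is selected})\ge c\,P_{D_1}(p\text{ is selected})^C-o(1).
$$

*(c) On at least one of the two data sets, both the RM and the MC estimate of the inclusion probability of covariate $p$ have mean absolute error at least $c$.*

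*Proof.* Let $\beta$ be the largest multiple of $J/n$ not exceeding $t^{-1/p}/(BL^5)$, and put $\xi=\beta/\varepsilon_0$. Then

$$
\frac{L^2}{2\sqrt n}\le\beta\le\varepsilon_0,\qquad \frac{\xi}{\varepsilon_0}\le\frac{4t^{-1/p}}L .
$$

*Step 1: the data sets.* Apply Lemma 3 to the data sets $D(a,0,\beta)$, with $d=p$ and $\Gamma=\Phi$. Fix the resulting $a$ and put $D_1=D(a,0,\beta)$. Write $P_1$ and $f_1$ for the corresponding law and objective.

Call a round *lucky* if one of its outputs satisfies $|\Phi(\theta)-a|_\infty\le\xi$. Let $\psi(\omega)$ be the probability of this under $P_1$, given $\omega$. By the choice of $a$,

$$
t\,E_1\psi(\omega)\le CL^{-p}+t\zeta\to0. \tag{4}
$$

Let $G$ consist of the $2p$ vectors $\pm\varepsilon_0e_j$ in $\mathbb R^p$. For $g\in G$, let $r_g$ be the smallest multiple of $J/n$ that is at least $g\cdot a$. Write $P_g$ and $f_g$ for the law and objective on $D(a,g,r_g)$. One of these data sets will be $D_0$. Part (a) holds for each of them, by Lemma 1 and (2).

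By (3),

$$
f_g(\theta)-f_1(\theta)=\tfrac h2\{g\cdot(\Phi(\theta)-a)+\beta_g\},\qquad
\beta_g=\beta-r_g+g\cdot a\in[0,\beta].
$$

The two objectives agree on models without covariate $p$. Further,

$$
|\Phi(\theta)-a|_\infty>\xi\quad\Longrightarrow\quad f_g(\theta)\le f_1(\theta)\ \text{ for some }g\in G. \tag{5}
$$

Indeed, we can choose $g$ so that $g\cdot(\Phi(\theta)-a)$ has absolute value at least $\beta$ and sign opposite to that of $h$.

*Step 2: comparison of the maxima.* The *score* of an output $\theta$ for $\mathfrak m$ is $\log\pi_0(\mathfrak m)-|\mathfrak m|L/2-nf(\theta)$. Let $X_i$ be the best score in the first $i$ rounds among models containing $p$. Let $Y_i$ be the best score among the other models. Define

$$
\mathcal E^+=\{X_k\ge Y_t\},\qquad\mathcal E^-=\{Y_k>X_t\}.
$$

We show that, for some $g\in G$,

$$
P_g(\mathcal E^+)\ge c\{1-P_1(\mathcal E^-)\}^C-o(1). \tag{6}
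$$

Fix $\omega$. All probabilities up to (9) are conditional on it, and all $o(1)$ terms are uniform in it. Put $u=P_1(X_t\ge Y_k)$. We may assume $u>0$, since (9) is trivial otherwise. Let $v$ be the smallest number with $P_1(Y_k\le v)\ge u/2$. Then $P_1(Y_k<v)\le u/2$, so $P_1(X_t\ge v)\ge u/2$. Hence $P_1(X_1\ge v)\ge u/(2t)$.

Consider a round that is not lucky and has $X_1\ge v$ when scored with $f_1$. By (5), it also has $X_1\ge v$ when scored with some $f_g$. So for some fixed $g$, the latter event has $P_1$-probability at least $\{u/(2t)-\psi\}/(2p)$. With the scoring function fixed, this event depends only on the inputs of the round. Lemma 2 therefore gives

$$
P_g(X_1\ge v)\ge\frac{u}{8pt}-\psi-\zeta.
$$

Since $1-(1-x)^k\ge\frac12\min(1,kx)$ for $x\in[0,1]$, and $q_0t/4\le k\le t$, we obtain

$$
P_g(X_k\ge v)\ge cu-t\psi-t\zeta. \tag{7}
$$

Next put $x=P_1(Y_1>v)$, so that $(1-x)^k\ge u/2$. The scores defining $Y_1$ are the same on the two data sets. Thus $P_g(Y_1>v)\le2x+\zeta$ by Lemma 2. If $x\le1/4$, then $1-2x\ge(1-x)^3$, and so $P_g(Y_t\le v)\ge(1-x)^{3t}-t\zeta$. This gives

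$$
P_g(Y_t\le v)\ge(u/2)^{12/q_0}-o(1). \tag{8}
$$

If $x>1/4$, then $u\le2(3/4)^k=o(1)$, and (8) holds trivially.

Given $\omega$, the variables $X_k$ and $Y_t$ are independent. Multiplying (7) and (8) yields

$$
\sum_{g\in G}P_g(\mathcal E^+\mid\omega)\ge c\,u(\omega)^C-t\psi(\omega)-o(1). \tag{9}
$$

Now integrate over $\omega$ under $P_1$. By Lemma 2, the integral of $P_g(\mathcal E^+\mid\omega)$ is at most $2P_g(\mathcal E^+)+\zeta$. On the right we use (4), Jensen's inequality and $E_1u(\omega)=1-P_1(\mathcal E^-)$. This proves (6) for the $g$ maximising $P_g(\mathcal E^+)$. Let $D_0$ be its data set.

*Step 3: the estimators.* Covariate $p$ is selected on $\Omega\cap\mathcal E^+$, and it is not selected on $\Omega\cap\mathcal E^-$. Hence (6) gives (b). It also shows that $P_{D_1}(\mathcal E^-)\ge1/2$ or $P_{D_0}(\mathcal E^+)\ge c$.

Suppose the second alternative holds. On $\Omega\cap\mathcal E^+$, the RM inclusion probability is at least $2^{-p}$, while the true one tends to zero.

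For the MC estimate, condition on all runs and on the first $\lfloor t/2\rfloor$ iterations, and suppose $\Omega\cap\mathcal E^+$ holds. Let $\mathfrak m'$ attain $X_k$. Throughout the second half, its weight is at least that of any model $\mathfrak m$ without $p$. From such a model the chain moves to $\mathfrak m'$ with probability at least

$$
\min\{q(\mathfrak m'\mid\mathfrak m),\,q(\mathfrak m\mid\mathfrak m')\}\ge q_0 .
$$

So of any two consecutive states in the second half, at least one contains $p$ with probability at least $q_0$. The conditional mean of the MC inclusion probability is thus at least $q_0/4-o(1)$.

Under the first alternative, the same argument applies on $D_1$, with inclusion and exclusion of $p$ interchanged. This proves (c). ∎

**Remark 1.** The proof does not bound the total number of rows read, which may greatly exceed $n$. It changes measure for one round at a time. This suffices because the law of a running maximum is determined by the tail of a single round.

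**Remark 2.** Part (b) and the RM statement in (c) use only one property of the chain: with probability tending to one, every model receives between $k$ and $t$ runs. They therefore also hold for repeated full enumeration, and for any adaptive search with this property.

## 4 An optimiser that attains the lower bound

We now give every model a finite set of candidate points, from which a run draws uniformly. The sets are too coarse to locate the maxima accurately. They are designed so that adding a weak covariate to a model leaves the optimisation error almost unchanged. The difficulty is that a subsample does not reveal which covariates are weak.

### 4.1 The construction

Let $n^\alpha\le B\le\sqrt n$ for a fixed $\alpha>0$. Choose a resolution $\nu$ with $n^{-1/2}\le\nu\le1/B$, and put

$$
\varepsilon=\frac L{\sqrt B},\quad\kappa=L^4,\quad\eta=\kappa^{-(p+1)},\quad\rho=\eta\nu,\quad\lambda=L\nu,\quad\Delta=\frac{\eta\rho}{\varepsilon},\quad\delta=\eta\Delta.
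$$

Then $\rho\le\lambda\le\delta\le\Delta\le\varepsilon$, and $\delta/\lambda\to\infty$.

For each position $i=0,\dots,p$, define a mesh function

$$
s_i(x)=\kappa^i\{\rho+\min(\delta_i,\eta|x|)\},\qquad\delta_0=\dots=\delta_{p-1}=\delta,\quad\delta_p=\varepsilon.
$$

These functions are nondecreasing in $|x|$. They satisfy $s_i(ax)\le a\,s_i(x)$ for $a\ge1$, and $s_{i+1}\ge\kappa s_i$. The shared seed $U$ is uniform on $[0,1]$ and defines the grids

$$
H_i=\Big\{x:\int_0^x\frac{dy}{s_i(y)}\in\mathbb Z+U\Big\}.
$$

The function $s_i$ has Lipschitz constant at most $1/\kappa$. Within distance $s_i(x)$ of $x$, it therefore stays within a factor $2$ of $s_i(x)$. It follows that for every $x$,

$$
\operatorname{dist}(x,H_i)\le s_i(x),\qquad P\{\operatorname{dist}(x,H_i)<s_i(x)/L\}\le4/L. \tag{10}
$$

> **Algorithm 2** (Coordinated grids).
>
> 1. Fit the full model to the shared subsample. Let $\tilde\theta$ be the estimate, and let $\tilde A$ be the Hessian per row at $\tilde\theta$. If the fit does not exist or $\tilde A$ is singular, let all runs return $0$.
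> 2. Put $\langle x,y\rangle=x^{\mathsf T}\tilde Ay$. For each ordering $\sigma=(\sigma_0,\sigma_1,\dots)$ of a model $\mathfrak m$ with $\sigma_0=0$, apply Gram–Schmidt in this inner product to $e_{\sigma_0},e_{\sigma_1},\dots$. Call the resulting orthonormal vectors $u_0,u_1,\dots$.
> 3. Put
> $$\Lambda(\sigma)=\Big\{\sum_{i<|\mathfrak m|}h_iu_i:\ h_i\in H_i,\ |h_i-\langle\tilde\theta,u_i\rangle|\le\varepsilon/\eta\Big\}.$$
> 4. Let $\Lambda_{\mathfrak m}$ be the union of these sets over the orderings of $\mathfrak m$. A run for $\mathfrak m$ returns a uniform point of $\Lambda_{\mathfrak m}$.

Later positions have coarser grids. An ordering that puts a weak covariate ahead of a strong one therefore pays a larger rounding error, and the maximum over $\Lambda_{\mathfrak m}$ gains essentially nothing from it.

An interval of length $2\varepsilon/\eta$ contains at most

$$
1+\frac{2\varepsilon}{\eta\delta_i}+\frac2\eta\log\Big(1+\frac\varepsilon\rho\Big)\le\frac{CL\varepsilon}{\eta\delta_i}
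$$

points of $H_i$. Since $\varepsilon/\delta=L^2\eta^{-3}/(B\nu)$ and $\delta_p=\varepsilon$, we get

$$
|\Lambda_{\mathfrak m}|\le C(B\nu)^{-p}L^{3p+1}\eta^{-(4p+1)}\le(B\nu)^{-p}L^{16(p+1)^2-3}. \tag{11}
$$

### 4.2 Cancellation of the errors

Write $\|\cdot\|$ for the norm of $\langle\cdot,\cdot\rangle$. All projections and distances in $\mathbb R^{p+1}$ now refer to this norm. For an ordering of the full model, put $\hat h_i=\langle\hat\theta,u_i\rangle$. To *round* $\hat h_i$ means to replace it by a nearest point of $H_i$.

Let $\mathcal G$ be the event that $\|\tilde\theta-\hat\theta\|\le\varepsilon$, that $\tilde A-\nabla^2f(\hat\theta)$ has operator norm at most $\varepsilon$, and that

$$
\operatorname{dist}(\hat h_i,H_i)\ge s_i(\hat h_i)/L\quad\text{for all orderings and all }i. \tag{12}
$$

This event has probability tending to one, uniformly over regular data. Indeed, by Chebyshev's inequality, the subsample gradient and Hessian at $\hat\theta$ differ from their full-data values by $O_P(B^{-1/2})$. Convexity and the bound on third derivatives give the same order for the errors in $\tilde\theta$ and $\tilde A$. The numbers $\hat h_i$ do not depend on $U$, so (10) and a union bound give (12).

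On $\mathcal G$, the norm $\|\cdot\|$ is equivalent to the Euclidean norm. Rounded coordinates lie in the windows of step 3, because $\varepsilon+2\kappa^p\varepsilon\le\varepsilon/\eta$.

Define

$$
S=\{0\}\cup\{j:|\hat\theta_j|>\lambda\},\qquad V_{\mathfrak m}=\min_{\theta\in\Lambda_{\mathfrak m}}f(\theta).
$$

The set $S$ is used only in the analysis.

**Lemma 4.** *For regular data, the following hold on $\mathcal G$.*

*(a) If $\mathfrak m\not\supseteq S$, then $V_{\mathfrak m}\ge V_{\mathfrak m_1}+c\lambda^2$.*

*(b) If $\mathfrak m\supseteq S$, then $V_{\mathfrak m}-V_{\mathfrak m_1}=f^*_{\mathfrak m}-f(\hat\theta)+O(\nu^2/L^4)$.*

*(c) If $|\hat\theta_j|\le\rho$ for all $j\notin S$, then $V_{\mathfrak m}\ge V_S$ for all $\mathfrak m\supseteq S$.*

*Proof.* Let $d_{\mathfrak m}$ be the distance from $\hat\theta$ to $\mathbb R^{\mathfrak m}$. For any ordering $\sigma$ of the full model,

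$$
\sum_{l\ge i}\hat h_l^2\asymp\max_{l\ge i}\hat\theta_{\sigma_l}^2, \tag{13}
$$

because the left side is the squared distance from $\hat\theta$ to the span of $e_{\sigma_0},\dots,e_{\sigma_{i-1}}$.

The function $f(\theta)-\frac12\|\theta-\hat\theta\|^2$ has zero gradient at $\hat\theta$. Within distance $2\Delta$ of $\hat\theta$ its Hessian is $O(\varepsilon)$, so its gradient there is $O(\varepsilon\Delta)=O(\eta\rho)$. Thus, for orthogonal vectors $e,e'$ of norm at most $\Delta$,

$$
f(\hat\theta+e+e')=f(\hat\theta+e)+\tfrac12\|e'\|^2+O(\eta\rho\|e'\|). \tag{14}
$$

*Step 1: localisation.* Let $\mu=\min_{j\ge1}|\hat\theta_j|$. Order the covariates by decreasing $|\hat\theta_j|$ and round all coordinates. By (13), $|\hat h_p|\le C\mu$. By (10), the rounded point is within $C\kappa^p(\delta+\eta\mu)=C(\Delta+\mu)/\kappa$ of $\hat\theta$. Hence

$$
V_{\mathfrak m_1}-f(\hat\theta)\le C(\Delta+\mu)^2/\kappa^2.
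$$

If $\mu\ge\Delta$, then $S=\mathfrak m_1$, and every other model has $V_{\mathfrak m}-f(\hat\theta)\ge c\mu^2$ by (2). In this case (a) holds, and (b) and (c) are trivial.

Assume from now on that $\mu<\Delta$. Call $\theta$ *near* if $\|\theta-\hat\theta\|\le\Delta$. By (1), every other point has $f(\theta)\ge V_{\mathfrak m_1}+c\Delta^2$.

*Step 2: the common error.* Let $\Pi$ be the projection onto $\mathbb R^S$, and put

$$
v=\min_{\theta\in\Lambda_S}f(\hat\theta+\theta-\Pi\hat\theta).
$$

The set $S$ is an initial segment of the ordering in Step 1. Rounding along that segment gives $v-f(\hat\theta)\le C\Delta^2/\kappa^2$. By (1), a minimiser $\theta_S$ satisfies $\|\theta_S-\Pi\hat\theta\|\le\Delta$.

Let $\mathfrak m\supseteq S$. Append the elements of $\mathfrak m\setminus S$ to the ordering that produces $\theta_S$, and round the new coordinates. These are $O(\lambda)$ by (13), so their rounding errors are $O(\nu/L^3)$. The resulting point of $\Lambda_{\mathfrak m}$ is $\hat\theta+e+e'$, where

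$$
e=\theta_S-\Pi\hat\theta,\qquad e'\perp\mathbb R^S,\qquad\|e'\|^2=d_{\mathfrak m}^2+O(\nu^2/L^6).
$$

For $\mathfrak m=S$ we have $\|e'\|=d_S$ exactly. Since $d_{\mathfrak m}\le C\lambda$, (14) gives

$$
V_{\mathfrak m}\le v+\tfrac12d_{\mathfrak m}^2+O(\nu^2/L^4),\qquad V_S\le v+\tfrac12d_S^2+C\eta\rho\,d_S. \tag{15}
$$

*Step 3: no ordering does appreciably better.* Let $\mathfrak m$ be any model, let $\sigma$ be one of its orderings, and let $\theta=\sum_i h_iu_i\in\Lambda(\sigma)$ be near. Extend $\sigma$ to the full model, with $h_i=0$ for $i\ge|\mathfrak m|$. Let $j\le|\mathfrak m|$ be the largest integer such that $\sigma_0,\dots,\sigma_{j-1}\in S$, so that $j\ge1$. Put

$$
e=\sum_{i<j}(h_i-\hat h_i)u_i,\qquad e'=\sum_{i\ge j}(h_i-\hat h_i)u_i,\qquad T=\|e'\|.
$$

Then $\theta=\hat\theta+e+e'$ and $T\ge d_{\mathfrak m}$.

Let $\sigma'$ be the ordering of $S$ that begins with $\sigma_0,\dots,\sigma_{j-1}$ and lists the remaining elements by decreasing absolute coefficient. Write $r_i=|\hat\theta_{\sigma'_i}|>\lambda$ for $j\le i<|S|$. Define $\theta'\in\Lambda(\sigma')$ by keeping $h_0,\dots,h_{j-1}$ and rounding the other coordinates. Then $\theta'-\Pi\hat\theta=e+e''$ with $e''\perp e$. By (10) and (13),

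$$
\|e''\|\le C\sum_{j\le i<|S|}s_i(r_i).
$$

We claim that each term of this sum is at most $CT/L^3$. Since $s_i(r_i)\le(\nu+r_i)/\kappa\le2r_i/L^4$, the claim holds whenever $T\ge cr_i$. This covers the case where one of $\sigma'_j,\dots,\sigma'_i$ is missing from $\mathfrak m$, because then $d_{\mathfrak m}\ge cr_i$.

Otherwise $j<|\mathfrak m|$ and $\sigma_j\notin S$. The $i-j+1$ covariates $\sigma'_j,\dots,\sigma'_i$ then occupy positions after $j$ in $\sigma$, so one of them occupies a position after $i$. By (13), $|\hat h_l|\ge cr_i$ for some $l\ge i+1$. If $l\ge|\mathfrak m|$, then again $T\ge cr_i$. If $l<|\mathfrak m|$, then (12) gives

$$
T\ge|h_l-\hat h_l|\ge\frac{s_l(\hat h_l)}L\ge\frac{c\kappa\,s_i(r_i)}L=cL^3s_i(r_i).
$$

This proves the claim, and so $\|e''\|\le CT/L^3$.

By definition, $v\le f(\hat\theta+e+e'')$. Apply (14) to the pairs $(e,e')$ and $(e,e'')$, and use $C\eta\rho T\le T^2/L^6+\rho^2$. We obtain

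$$
f(\theta)\ge v+\big(\tfrac12-CL^{-6}\big)T^2-\rho^2. \tag{16}
$$

If $\mathfrak m\not\subseteq S$, then $1\le j<|\mathfrak m|$, and (12) also gives $T\ge\kappa\rho/L=L^3\rho$.

*Step 4: conclusion.* Let $\mathfrak m\supseteq S$. By (15), $V_{\mathfrak m}-f(\hat\theta)=o(\Delta^2)$, so a point attaining $V_{\mathfrak m}$ is near. Combining (15) and (16) gives

$$
V_{\mathfrak m}=v+\tfrac12d_{\mathfrak m}^2+O(\nu^2/L^4).
$$

In particular, $V_{\mathfrak m_1}=v+O(\nu^2/L^4)$. The exact minimiser of $f$ on $\mathbb R^{\mathfrak m}$ is within $C\lambda$ of $\hat\theta$, by (1) and (2). So (14) with $e=0$ gives $f^*_{\mathfrak m}-f(\hat\theta)=\frac12d_{\mathfrak m}^2+O(\eta\rho\lambda)$. This proves (b).

If $\mathfrak m\not\supseteq S$, then $d_{\mathfrak m}\ge c\lambda$. Part (a) follows from (16) for near points, and from Step 1 for the others.

Under the hypothesis of (c), $d_S\le C\rho$, so $V_S\le v+C\rho^2$ by (15). For $\mathfrak m\supsetneq S$, (16) with $T\ge L^3\rho$ gives $V_{\mathfrak m}\ge v+L^6\rho^2/4$. This proves (c). ∎

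### 4.3 Convergence of the estimates

**Theorem 3.** *Assume Condition 2. Let $n^\alpha\le B\le\sqrt n$ for a fixed $\alpha>0$, let $n^{-1/2}\le\nu\le1/B$, and let*

$$
t\ge(B\nu)^{-p}L^{16(p+1)^2}.
$$

*Run Algorithm 1 with the restart scheme of Algorithm 2. The following hold uniformly over regular data.*

*(a) If $\nu=n^{-1/2}$, the total variation distances from the RM and MC estimates to $\pi$ tend to zero in probability.*

*(b) Suppose that every covariate has either $|\hat\theta_j|>\nu L$ or $|\hat\theta_j|\le\nu L^{-4(p+1)}$. Then, with probability tending to one, exactly the covariates of the first kind are selected.*

*Proof.* Fix $\omega\in\mathcal G$. At each iteration, a given point of $\Lambda_{\mathfrak m}$ is evaluated for $\mathfrak m$ with conditional probability at least $q_0/|\Lambda_{\mathfrak m}|$. By (11), it is missed in the first $\lfloor t/L\rfloor$ iterations with probability at most $e^{-q_0L^2/2}$. There are at most $n^p$ pairs of a model and a point. With probability tending to one, the weights from that time onwards are therefore

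$$
w(\mathfrak m)=\pi_0(\mathfrak m)\,n^{-|\mathfrak m|/2}e^{-nV_{\mathfrak m}}.
$$

Let $\hat\pi$ be their normalisation.

Take $\nu=n^{-1/2}$. For $\mathfrak m\supseteq S$, Lemma 4(b) gives

$$
\frac{\hat\pi(\mathfrak m)}{\hat\pi(\mathfrak m_1)}=\frac{\pi(\mathfrak m)}{\pi(\mathfrak m_1)}\{1+O(L^{-4})\}.
$$

For the other models, both ratios are at most $Cn^{p/2}e^{-cL^2}$, by Lemma 4(a) and (2). This proves (a) for the RM estimate.

Once the weights are final, the chain is homogeneous with invariant law $\hat\pi$. From any state it moves to $\mathfrak m'$ with probability at least $q_0\hat\pi(\mathfrak m')$. By this Doeblin condition, its visit frequencies estimate $\hat\pi$ with mean squared error $O(1/t)$. The first $\lfloor t/L\rfloor$ iterations change the frequencies by at most $1/L$. This proves (a) for the MC estimate.

Under the hypothesis of (b), Lemma 4(c) gives $w(\mathfrak m)/w(S)\le Cn^{-1/2}$ for $\mathfrak m\supsetneq S$. For $\mathfrak m\not\supseteq S$, parts (a) and (c) of the lemma give $n(V_{\mathfrak m}-V_S)\ge cn\lambda^2\ge cL^2$. Thus $S$ is the unique most probable model. ∎

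**Remark 3.** Solving the budget in Theorem 3 for $\nu$ gives the resolution $t^{-1/p}/B$, up to a power of $\log n$. By Theorem 2(b), a scheme whose false discovery probability tends to zero on all data sets of the type $D_0$ has power tending to zero at this scale. The detection boundary is therefore determined up to logarithmic factors.

**Corollary 1.** *Assume Condition 2. Let $B=\lfloor n^\alpha\rfloor$ and $t=\lfloor n^\tau\rfloor$, with fixed $0<\alpha<1$ and $\tau>0$.*

*(a) If $\tau>p(\frac12-\alpha)$, some restart scheme makes both the RM and the MC estimate consistent for $\pi$, uniformly over regular data.*

*(b) If $\tau<p(\frac12-\alpha)$, no restart scheme makes either estimate uniformly consistent.*

*(c) If $p(\frac12-\alpha)<\tau<(p+1)(1-\alpha)/2$, the scheme in (a) is consistent for $\pi$ even on a sequence of regular data sets where, with probability tending to one, it misses the log marginal likelihood of the full model by a positive power of $n$.*

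*Proof.* Part (a) is Theorem 3(a), applied to $\min(B,\lfloor\sqrt n\rfloor)$ of the shared rows. Part (b) is Theorem 2(c). Part (c) follows from (a) and Theorem 1. ∎

## 5 Discussion

We have determined, up to logarithmic factors and for fixed $p$, how far the restarted algorithm of Lachmann et al. (2022) can be improved by changing its optimiser. Compared with independent normal errors, the best optimiser replaces $B$ by $B^2$ and the dimension $p+1$ by $p$ in the required number of iterations. No restart scheme gains more. A subsample of about $\sqrt n$ rows separates polynomial from polylogarithmic numbers of full-data evaluations.

Two features of the result bear on the design of such algorithms. First, the error in the deviance of a single model can be a poor criterion for comparing optimisers. Corollary 1(c) shows that this error can diverge while the posterior converges. Second, the optimal scheme reads only one subsample, whereas the lower bound allows a fresh one in every run. Under the rule of storing maxima, fresh subsamples improve the worst case by at most a logarithmic factor.

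Lachmann et al. also consider resuming each optimisation where it previously stopped. The runs are then dependent, and the comparison in Theorem 2 no longer applies. It would be of interest to find the best possible optimiser in that setting, and to let $p$ grow with $n$.

## A Limitations

The results are asymptotic in $n$, and the constants depend on $p$. The logarithmic factor in Theorem 3 is large, so Algorithm 2 shows that the exponent is attainable and is not proposed for practical use. In the experiments of Lachmann et al., a run reads a substantial fraction of the data. Our bounds concern the scaling when that fraction becomes small, and they are not predictions for those experiments.

The lower bounds are worst-case statements about finite data sets. They do not cover optimisers that use earlier outputs, stored likelihood values, full-data gradients, or sampling probabilities computed from unread rows. Nor do they cover estimators that combine the likelihood values other than through their maxima. The target throughout is the BIC posterior with known dispersion.
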